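# Sharp Size–Energy Tradeoffs for Threshold Circuits and Binary-Encoded Neural Automata

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network, finite automaton, threshold circuit, energy complexity, Shannon function

## Abstract

The energy of a threshold network is the largest number of its units that are active together. We determine, including the leading constant, how the worst-case size of a network depends on a bound $e$ on its energy. If $e$ is superpolynomial in $n$, then
$$(2+o(1))\sqrt{2^n\big/\min\{3\log e,\ n/2+\log e,\ n\}}$$
threshold gates are necessary and sufficient for computing the Boolean functions of $n$ variables. This extends the Nechiporuk–Lupanov theorem to bounded energy. We prove a corresponding formula for recurrent networks that simulate $m$-state automata by keeping the current state in a register of $O(\log m)$ bits, for superpolylogarithmic $e\le m$ and any time overhead between a fixed constant and $o(\log e)$. In particular, for energy $m^{\gamma/2}$ with fixed $0<\gamma\le1$, the optimal size of such a simulation is $(2+o(1))\sqrt{m/\min\{3\gamma,1+\gamma\}}$. Both tradeoffs change their form when the energy reaches the square root of the size.

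## 1 Introduction

Uchizawa et al. (2006) introduced energy complexity to study threshold circuits whose activity, like that of the cortex, is sparse. Šíma (2014) carried the measure over to recurrent networks. It was known that $s=\Theta(\sqrt m)$ neurons suffice for simulating a deterministic automaton with $m$ states (Horne & Hush, 1996; Indyk, 1995). Šíma observed that the underlying synthesis method of Lupanov (1973) makes a constant fraction of the neurons fire. By evaluating the busiest layer block by block, he reduced the energy to $O(e)$ at the price of $O(s/e)$ steps per input bit. He also gave a lower bound of the form $e\ge s^{c/\tau}$ for small time overhead $\tau$, derived for an automaton whose states are the states of the network itself. He asked whether these bounds can be improved.

In this paper, we find exactly how much activity an economical synthesis needs. The benchmark is the theorem of Nechiporuk (1964) and Lupanov (1973): with unlimited energy, the hardest Boolean functions of $n$ variables require $(2+o(1))\sqrt{2^n/n}$ threshold gates. We obtain an equally precise formula for every energy bound that is superpolynomial in $n$. We do the same for automata, assuming a state code of $O(\log m)$ bits (as in the constructions of Horne and Hush and of Šíma), superpolylogarithmic energy, and a time overhead between a fixed constant and $o(\log e)$.

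Both results express one law. Under these assumptions, a connection in a network of size $s$ and energy $e\le s$ can store asymptotically
$$\tfrac32\log e\ \text{ bits if } e\le\sqrt s,\qquad\qquad \tfrac12\log (se)\ \text{ bits if } e\ge\sqrt s,$$
and no more. Consequently, size $O(\sqrt m)$ and energy $s^\gamma$ are compatible with constant time overhead for every fixed $0<\gamma<1$, where the previous construction takes $O(s^{1-\gamma})$ steps. Reducing the energy from $s$ to $\sqrt s$ costs only a factor of $\sqrt{4/3}$ in size. On the other hand, Lupanov's constant cannot be attained with energy below $s^{1-o(1)}$.

Simultaneous minimization of size and activity has been studied for gates of bounded fan-in (Kasim-Zade, 1978). There, asymptotically optimal size is compatible with switching activity $O(n)$ (Lozhkin & Shupletsov, 2014). For threshold circuits, size–depth–energy tradeoffs are known for explicit functions such as inner product and disjointness (Uchizawa & Takimoto, 2008; Uchizawa & Abe, 2021). Baldi and Vershynin (2021) found the sharp capacity of a single sparsely firing layer on Gaussian inputs. In our setting, the network generates the inputs of its own neurons and pays energy for them, which leads to a different answer.

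Section 2 fixes the models, and section 3 states the results and explains the ideas. Section 4 encodes data by points in the plane. Section 5 turns this encoding into networks, and section 6 proves the matching lower bounds. Section 7 lists what remains open.

## 2 Threshold Circuits and Neural Automata

A *network* of *size* $s$ has $s$ units with states $y_j\in\{0,1\}$, integer weights $w(i,j)$, and integer thresholds $h(j)$. A unit in state 1 is *active*, or *fires*. In a step with *update set* $\alpha$, every $j\in\alpha$ takes state 1 if its *excitation* $\sum_i w(i,j)y_i-h(j)$ is nonnegative, and state 0 otherwise. The other units keep their states.

A *threshold circuit* is an acyclic network evaluated in topological order. Its inputs are not counted in its size, and its *energy* is the maximum number of firing gates over all inputs. Let $L(n,e)$ be the least $s$ such that every function $\{0,1\}^n\to\{0,1\}$ has a circuit of size at most $s$ and energy at most $e$.

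Let $A$ be a deterministic automaton over $\{0,1\}$ with transition function $\delta$ and $m$ states, all reachable. A *register simulation* of $A$ with *time overhead* $\tau$ consists of

- a network with an input unit and a set of other units called the *register*, which includes an output unit;
- update sets $\alpha_1,\dots,\alpha_\tau$, not containing the input unit;
- a register content $c(q)$ for every state $q$, in which the output unit is active iff $q$ is final.

We require the following for every state $q$ and bit $a$. If the input unit holds $a$, the register holds $c(q)$, and the remaining units are passive, then after the $\tau$ steps the register holds $c(\delta(q,a))$. The *energy* is the maximum number of simultaneously active units in these $2m$ computations.

The simulation is *clean* if the remaining units are passive again after the $\tau$ steps. Repeating the update sets of a clean simulation gives an acceptor of the language of $A$ in the sense of Šíma (2014), with the same overhead and energy bound. Our construction is clean, and our lower bound does not assume cleanness.

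Fix any constant $C_0\ge2$. Let $S(m,e,\tau)$ be the least $s$ such that every $m$-state automaton has a register simulation with size at most $s$, energy at most $e$, overhead at most $\tau$, and at most $C_0\log m$ register units. The code and the update sets may depend on the automaton.

Logarithms are binary, $[M]=\{1,\dots,M\}$, and $f\sim g$ means $f/g\to1$. We use two standard facts. First, threshold functions of $d$ variables have VC dimension at most $d+1$, and so induce at most $(N+1)^{d+1}$ patterns on $N$ points (Sauer, 1972). Second, iterated addition, multiplication, and division with remainder have threshold circuits of constant depth and polynomial size (Hesse et al., 2002).

## 3 Optimal Size at a Given Energy

Our main results are the following two formulas.

**Theorem 1** *There is an absolute constant $\tau_0$ with the following property. If $e\le m$, $\log e/\log\log m\to\infty$, and $\tau_0\le\tau=o(\log e)$, then*
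$$S(m,e,\tau)\sim\sqrt{\frac{2m\log m}{\min\{3\log e,\ \frac12\log m+\log e,\ \log m\}}}\,.\tag{1}$$
*The upper bound is attained by clean simulations with overhead $\tau_0$ and $\lceil\log m\rceil+1$ register units.*

**Theorem 2** *If $\log e/\log n\to\infty$, then*
$$L(n,e)\sim2\sqrt{\frac{2^n}{\min\{3\log e,\ \frac n2+\log e,\ n\}}}\,.\tag{2}$$
*The lower bound holds for almost all functions.*

We outline the proofs, which occupy sections 4–6. Put
$$\Lambda(s,e)=\min\{3\log e,\ \log s+\log e,\ 2\log s\}.$$
In either theorem, let $\lambda$ denote the minimum in the denominator. If $s$ has the order of the right-hand side, then $\Lambda(s,e)\sim\lambda$. A recurrent network has about $s^2$ connections and a circuit about $s^2/2$, so both theorems say that a connection stores $\Lambda/2$ bits.

Lupanov's method stores data in individual weights and retrieves them by comparisons. We treat a *pair* of weights as a point in the plane and retrieve data by halfplane tests. The points form $M$ clusters in convex position, and each cluster is an $E\times E$ grid. A point therefore carries about $\log M+2\log E$ bits.

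Up to polylogarithmic factors in $s$, three constraints arise:

1. A block of $ME$ neurons is tested at once, so $ME\le s$.
2. As many as $E$ of these neurons fire, so $E\le e$.
3. The tests need integer normals with coordinates up to $\sqrt M$. Multiplying a weight by such a number takes $M$ active units in our construction, so $M\le e$.

The maximum of $\log M+2\log E$ under these constraints is $\Lambda(s,e)$.

For the lower bounds, we count the threshold functions that rarely fire on a given collection of sparse vectors. The upper bound theorem for polytopes gives the term $\log(se)$, and a lattice point count gives $3\log e$. A recurrent network also reuses its weights on inputs that depend on its earlier results. We show that $o(\log e)$ such uses add only a lower-order amount of information.

## 4 The Encoding by Points in the Plane

Let $n$ be large and let $0\le k,l\le n$ be integers. Define
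$$M=n^42^k,\qquad E=n^42^l,\qquad R=\lceil\sqrt{6M}\rceil .$$
The first lemma builds a convex polygon from primitive lattice vectors, a device going back to Jarník (1926).

**Lemma 1** *There are points $P_0$ and $P(u,t_1,t_2)$ in $\mathbb Z^2$, and halfplanes*
$$H(u,i,t)=\{P:\langle\mathbf a(u,i),P\rangle\ge\theta(u,i,t)\},\qquad \mathbf a(u,i)\in[R]^2,\quad\theta(u,i,t)\in\mathbb Z,$$
*indexed by $u\in[M]$, $i\in\{1,2\}$, and $t,t_1,t_2\in\{0,\dots,E\}$, such that $P_0$ lies in none of the halfplanes and*
$$P(v,t_1,t_2)\in H(u,i,t)\quad\text{iff}\quad v=u\ \text{ and }\ t_i\ge t.\tag{3}$$

**Proof:** The square $[R]^2$ contains at least $R^2(1-\sum_{d\ge2}d^{-2})>R^2/3\ge2M$ coprime pairs $(a_1,a_2)$. List $2M$ of them by increasing ratio $a_1/a_2$ as $\mathbf a(1,1),\mathbf a(1,2),\mathbf a(2,1),\dots,\mathbf a(M,2)$. Choose rationals $0=\varrho_0<\dots<\varrho_M$ so that both ratios belonging to $u$ lie in $(\varrho_{u-1},\varrho_u)$.

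Set $P_0=(0,0)$ and $P_{v+1}=P_v+(1,-\varrho_v)$ for $0\le v<M$. The product $\langle\mathbf a(u,i),P_{v+1}-P_v\rangle$ is positive for $v<u$ and negative for $v\ge u$. Hence $P_u$ is the unique maximizer of $\langle\mathbf a(u,i),\cdot\rangle$ among $P_0,\dots,P_M$.

Let $\mathbf b(u,1),\mathbf b(u,2)$ be the basis dual to $\mathbf a(u,1),\mathbf a(u,2)$, and put
$$P(u,t_1,t_2)=P_u+\varepsilon\big(t_1\mathbf b(u,1)+t_2\mathbf b(u,2)\big),\qquad\theta(u,i,t)=\langle\mathbf a(u,i),P_u\rangle+\varepsilon t .$$
For a sufficiently small rational $\varepsilon>0$, condition (3) holds and $P_0$ lies in no halfplane. Finally, multiply all points and offsets by a common denominator. $\square$

For $j\in\{k,l\}$, let $G_j=\{0,1\}^j\times[n^4+n^3]$, and call the first component of an element its *label*. The elements of $B=G_l\times G_k$ are called *positions*, so $|B|\sim ME$. A *placement* is a map $\Pi:B\to\mathbb Z^2$.

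The next lemma replaces Lupanov's decomposition into injective functions (Šíma, 2014, lemma 1), which would lose a constant factor here.

**Lemma 2** *There are an integer $K$ with $ME(k+2l)\le K\le|B|(k+2l)$, halfplanes $H_1,\dots,H_K$ from lemma 1, and sets $D_1,\dots,D_K\subseteq B$ with the following property. For every family of at most $8^n$ strings in $\{0,1\}^K$, there is a mask $\mu\in\{0,1\}^K$ such that each string $x$ in the family has a placement $\Pi$ satisfying, for all $\kappa\in[K]$,*
$$|\Pi^{-1}(H_\kappa)|\le|G_l|\qquad\text{and}\qquad x_\kappa\equiv\mu_\kappa+|D_\kappa\cap\Pi^{-1}(H_\kappa)|\pmod2.\tag{4}$$

**Proof:** Let $K=|G_l|Mk+2MEl$. Parse $x\oplus\mu$, in a fixed way, into sequences
$$\mathbf v_g:[M]\to\{0,1\}^k\quad(g\in G_l),\qquad\mathbf d_{u,i}:[E]\to\{0,1\}^l\quad(u\in[M],\ i\in\{1,2\}).$$
Put $\mathbf d'_{u,i}(t)=\mathbf d_{u,i}(t)\oplus\mathbf d_{u,i}(t+1)$, where $\mathbf d_{u,i}(E+1)=\mathbf 0$.

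For a uniformly random $\mu$, each sequence $\mathbf v_g$ and $\mathbf d'_{u,i}$ is uniformly random, and a given value occurs in it $n^4$ times on average. By the Chernoff bound, it occurs more than $n^4+n^3$ times with probability at most $\exp(-n^2/3)$. There are only $2^{O(n)}$ choices of a string, a sequence, and a value. We can therefore fix $\mu$ so that this never happens.

For each $x$, there are then injections $\varphi_g:[M]\to G_k$ and $\psi_{u,i}:[E]\to G_l$ such that $\varphi_g(u)$ has label $\mathbf v_g(u)$ and $\psi_{u,i}(t)$ has label $\mathbf d'_{u,i}(t)$. Define
$$\Pi(g,\varphi_g(u))=P(u,t_1,t_2),$$
where $t_i=\psi_{u,i}^{-1}(g)$ if this exists, and $t_i=0$ otherwise. Send all remaining positions to $P_0$.

By (3), the positions placed in $H(u,i,0)$ are exactly $(g,\varphi_g(u))$ for $g\in G_l$. This gives the inequality in (4). To recover the $j$th bit of $\mathbf v_g(u)$, take $H_\kappa=H(u,1,0)$. Let $D_\kappa$ consist of the positions $(g,g')$ with this $g$ for which the label of $g'$ has $j$th bit 1.

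For $t\ge1$, the positions placed in $H(u,i,t)$ are those $(g,\varphi_g(u))$ with $g\in\{\psi_{u,i}(t),\dots,\psi_{u,i}(E)\}$. The labels of these elements $g$ add up to $\mathbf d_{u,i}(t)$ modulo 2. To recover its $j$th bit, take $H_\kappa=H(u,i,t)$. Let $D_\kappa$ consist of all positions $(g,g')$ for which the label of $g$ has $j$th bit 1.

None of the choices of $H_\kappa$ and $D_\kappa$ depends on $x$ or $\mu$. $\square$

## 5 The Network Implementation

Both upper bounds follow from a low-energy implementation of a lookup table.

**Lemma 3** *Fix $\varepsilon>0$. Let $F:\{0,\dots,N-1\}\to\{0,1\}^b$ and $n=\lceil\log N\rceil\to\infty$. Suppose that $b=O(n)$, $\log s\sim n/2$, and $\log e/\log n\to\infty$.*

1. *If $s^2\Lambda(s,e)\ge(4+\varepsilon)Nb$, then a threshold circuit of size at most $(1+o(1))s$ and energy $o(e)$ computes $F$ from its binary argument.*
2. *If $s^2\Lambda(s,e)\ge(2+\varepsilon)Nb$, then an initially passive recurrent network with the same size and energy bounds computes $F$ in a fixed number of steps. The argument is held on external units.*

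The proof takes sections 5.1–5.4. We apply section 4 with
$$l=\lfloor\log\min\{e,s\}-11\log n\rfloor,\qquad k=\min\{l,\ \lfloor\log s-11\log n\rfloor-l\}.$$
These choices give
$$2^k\le2^l\le e/n^{11},\qquad2^{k+l}\le s/n^{11},\qquad k+2l=\Lambda(s,e)-O(\log n)\sim\Lambda(s,e).\tag{5}$$
Choose a prime $r$ with $n(R+1)\le r\le2n(R+1)$. Then $r^2=O(n^62^k)$ and $|B|=O(n^82^{k+l})$.

### 5.1 Selectors Decode the Address

The bulk of the network consists of $n$ ordered *groups*, each of $\lfloor s/n\rfloor$ *memory units*. Every group is divided in two unrelated ways:

- into $I$ *grids*, each a copy of $\{1,2\}\times\mathbb F_r^2$, that is, two affine planes;
- into $J$ *banks*, each a copy of $[b]\times B$.

We take $I$ and $J$ as large as possible and allow a remainder in each division. By (5), $I\sim s/(2nr^2)$ and $J\sim s/(nb|B|)$. Data will be stored on the connections from grids to banks.

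A grid and a bank are *compatible* if they lie in different groups. In the circuit case, we also require the group of the grid to come first. An *address* is a tuple $(\Gamma,z,\beta,\kappa)$, where grid $\Gamma$ and bank $\beta$ are compatible, $z\in\mathbb F_r^2$, and $\kappa\in[K]$. In the recurrent case, the number of addresses is
$$n(n-1)\,Ir^2JK\sim\frac{s^2\Lambda(s,e)}{2b},$$
and in the circuit case it is half of this. In both cases it is at least $N$.

We turn the argument of $F$ into an address by writing it in mixed radix. The five digits specify the pair of groups, the grid within its group, $z$, the bank within its group, and $\kappa$. The first digit has fewer than $n^2$ values and is converted into two group numbers by disjunctive normal forms. This *decoder* has constant depth and size $n^{O(1)}$.

There is one *selector* unit for every grid, every $z$, every bank, and every $\kappa$. It is a conjunction of literals over the decoder's outputs, and fires iff its object belongs to the current address.

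### 5.2 Line Units Multiply the Weights

In each plane of each grid, introduce a *line unit* for every line whose slope is in $\{0,\dots,R\}$. A plane has $(R+1)r\le r^2/n$ such lines, so there are at most $s/n$ line units.

Let $(\Gamma,z,\beta,\kappa)$ be the current address, and let $(a_1,a_2)$ and $\theta_\kappa$ be the normal and the offset of $H_\kappa$. The unit of a line $\ell$ in the $i$th plane of a grid fires iff this grid is $\Gamma$, the line contains $z$, and its slope is at most $a_i$. Each of these three conditions is a 0/1-valued sum of selectors, so one gate with threshold 3 suffices.

We will make the memory units on active lines fire. In the $i$th plane of $\Gamma$, exactly $a_i+1$ lines are active, and they meet only at $z$. Hence, for any numbers $x_v$ attached to the points of that plane,
$$\sum_{\ell\text{ active}}\ \sum_{v\in\ell}x_v\ -\sum_{v\text{ on an active line}}x_v\ =\ a_i\,x_z.\tag{6}$$
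Thus a single stored weight is multiplied by $a_i$, although all units are binary.

### 5.3 Memory Units Test the Halfplanes

For compatible $\Gamma,\beta$, a point $z$, and $j\in[b]$, form the $K$-bit string whose $\kappa$th bit is the $j$th bit of $F$ at address $(\Gamma,z,\beta,\kappa)$. Use 0 at unused addresses. There are at most $bs^2\le8^n$ such strings. Lemma 2 supplies a common mask $\mu$ and placements $\Pi_{\Gamma,z,\beta,j}$.

Let $g$ be unit $(j,\pi)$ of bank $\beta$, and let $v$ be unit $(i,z)$ of a compatible grid $\Gamma$. Define $x_{g,v}$ to be the $i$th coordinate of $\Pi_{\Gamma,z,\beta,j}(\pi)$. For all other pairs of memory units, put $x_{g,v}=0$. Consider the linear form
$$\Delta_g=\sum_\ell\Big(\sum_{v\in\ell}x_{g,v}\Big)y_\ell-\sum_vx_{g,v}\,y_v-\sum_\kappa\theta_\kappa y_\kappa$$
in the states of the line units, the memory units, and the selectors of $\kappa$. Let $W$ be an integer exceeding all possible values of $|\Delta_g|$. The excitation of $g$ is
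$$\Delta_g+W\Big(y_{\beta(g)}+2\sum_{\ell\ni g}y_\ell-1\Big),\tag{7}$$
where $y_{\beta(g)}$ is the state of the selector of its bank, or 0 if $g$ lies in no bank. Blocking units by a large threshold in this way follows Šíma (2014).

If $y_{\beta(g)}=0$, then $g$ fires iff it lies on an active line, whatever the value of $\Delta_g$.

If $g=(j,\pi)$ is in the selected bank, then it lies on no active line, and its excitation is $\Delta_g$. Suppose that the memory units with $x_{g,v}\ne0$, all of which lie in other groups, have already taken their values. By (6),
$$\Delta_g=\langle(a_1,a_2),\Pi_{\Gamma,z,\beta,j}(\pi)\rangle-\theta_\kappa .$$
So $g$ fires iff position $\pi$ is placed in $H_\kappa$. By (4), at most $b|G_l|$ units of the selected bank fire. No other memory unit of that group fires.

### 5.4 Output Units Evaluate the Parities

For every group and every $(j,\pi)\in[b]\times B$, a *readout unit* fires iff three conditions hold: the selected bank is in this group, $\pi\in D_\kappa$, and unit $(j,\pi)$ of some bank in this group is active. This is one gate. Give weight $J$ to the selectors expressing the first two conditions, weight 1 to the $J$ memory units, and use threshold $2J+1$.

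Let $X_j$ be $\sum_\kappa\mu_\kappa y_\kappa$ plus the number of active readout units with index $j$. By (4), $X_j\le|G_l|+1$, and the parity of $X_j$ is the $j$th bit of $F$. *Counting units* test $X_j\ge t$ for $t=1,\dots,|G_l|+1$. The $j$th output unit tests whether their alternating sum is at least 1.

In the circuit case, the network is acyclic in the following order: decoder, selectors, line units, the $n$ groups, readout units, counting units, and outputs.

In the recurrent case, we update the units in this order:

1. the decoder, layer by layer, and then all selectors except those of banks;
2. the line units, and then all memory units;
3. the bank selectors, and then all memory units again;
4. the readout units, the counting units, and the outputs.

The first memory update activates exactly the units on active lines. The second keeps them active and performs the halfplane tests.

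Besides at most $s$ memory units, the network has
$$n^{O(1)}+O\big(nI+nJ+r^2+K+s/n+nb|B|\big)=o(s)$$
units by (5). At any time, the number of active units is at most
$$n^{O(1)}+O\big(Rr+b|G_l|\big)=n^{O(1)}+O\big(n^5(2^k+2^l)\big)=o(e).$$
This proves lemma 3. $\square$

### 5.5 The Complete Circuit and the Complete Automaton

The upper bound in theorem 2 is part 1 of lemma 3 with $N=2^n$, $b=1$, and $s=\lceil(2+\varepsilon)\sqrt{2^n/\lambda}\rceil$, for arbitrarily small $\varepsilon>0$.

For theorem 1, storing all $2m$ transitions would waste a factor of $\sqrt2$. As in succinct representations of automata (Chakraborty et al., 2023), we leave a spanning tree implicit. Give the initial state number 0, and scan the transitions $(q,a)$ in the order of $i=2q+a$. A transition that reaches an unnumbered state gives it the next free number and is called a *tree transition*. Let $\nu(i)$ count the tree transitions among $0,\dots,i$. A tree transition $i$ leads to state $\nu(i)$, and $i\mapsto i-\nu(i)$ numbers the other transitions by $0,\dots,m$.

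Put $p=\lceil\log m\rceil$. The register holds the state number and the output bit. We use two tables, both implemented by part 2 of lemma 3.

The *main table* lists the targets of the non-tree transitions. Here $N=m+1$ and $b=p$, so $s=\lceil(1+\varepsilon)\sqrt{2m\log m/\lambda}\rceil$ suffices.

The *auxiliary table* has one entry for each segment of $p$ consecutive transitions. The entry gives the number of tree transitions before the segment. It also has two flags for each transition in the segment, telling whether it is a tree transition and whether its target is final. This table has $\lceil2m/p\rceil$ entries of $O(p)$ bits, so $s=\lceil\sqrt m/\lambda^{1/3}\rceil=o(\sqrt m)$ suffices for it.

Given $q$ and $a$, the network reads auxiliary entry $\lfloor i/p\rfloor$ and computes $\nu(i)$ and the two flags. It then reads main entry $i-\nu(i)$, or entry 0 for a tree transition. Finally, it chooses the new state and overwrites the register. All computations outside the tables have constant depth and use $p^{O(1)}=o(e)$ units.

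Three more steps make the simulation clean. Add a unit with threshold 0 and a self-loop of weight $-1$, which changes its state whenever it is updated. Let it strongly inhibit all working units. Update this unit, then all working units, and then this unit again.

The overhead is an absolute constant $\tau_0$ and the energy is $o(e)$. This proves the upper bound in theorem 1.

## 6 The Lower Bounds

### 6.1 Rarely Firing Gates on Sparse Inputs

**Lemma 4** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $N,k\ge d$, and $e\ge1$. Consider a list of at most $N$ vectors $\mathbf x_i\in\{0,1\}^d$, possibly with repetitions, each having at most $e$ ones. The number of sets of the form $\{i:\langle\mathbf w,\mathbf x_i\rangle\ge h\}$ with at most $k$ elements is at most*
$$N^2\left(\frac Cd\min\Big\{\sqrt{Nk},\ k\sqrt{e\log N}\Big\}\right)^d.\tag{8}$$

**Proof:** We may assume that $k\le N$. We may also assume that the list has more than $d$ vectors, since otherwise there are at most $2^d$ sets.

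*The first bound.* We use the sampling argument of Clarkson and Shor (1989), keeping track of the dimension. Each set $X$ in question can be cut off strictly, so it survives a small perturbation of the vectors into general position.

The pairs $(\mathbf w,h)$ for which $\langle\mathbf w,\mathbf x_i\rangle-h$ is nonnegative on $X$ and nonpositive elsewhere form a nonzero pointed cone. An extreme ray of this cone gives an oriented hyperplane through exactly $d$ points. The set $X$ consists of the points strictly on its positive side and some of these $d$ points. Hence there are at most $2^d\Phi$ sets, where $\Phi$ counts the oriented hyperplanes through $d$ points with at most $k$ points strictly on the positive side.

Keep each point independently with probability $\eta=d/(2k)\le1/2$. Any one of these hyperplanes retains its $d$ points and loses all points on its positive side with probability at least $\eta^d(1-\eta)^k\ge(\eta/2)^d$.

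By the upper bound theorem (McMullen, 1970), a $d$-dimensional polytope with at most $v$ vertices has at most $2\binom v{\lfloor d/2\rfloor}$ facets. This bounds the number of such hyperplanes for a sample of $v>d$ points, and the same bound is trivial for $v\le d$. Taking expectations gives
$$(\eta/2)^d\,\Phi\le2\binom N{\lfloor d/2\rfloor}\eta^{\lfloor d/2\rfloor}\le2\,(N/k)^{d/2}\exp(d/2).$$
Thus $2^d\Phi\le(C\sqrt{Nk}/d)^d$.

*The second bound.* A set $X$ is determined by $|X|$ and the integer vector $\mathbf c=\sum_{i\in X}\mathbf x_i$ (Chow, 1961). Indeed, let $X'\ne X$ have the same size and sum. Then $\langle\mathbf w,\mathbf x_i\rangle-h$ has equal sums over the nonempty sets $X\setminus X'$ and $X'\setminus X$. This is impossible, since the first sum is nonnegative and the second is negative.

We locate $\mathbf c$ by Maurey's empirical method (Pisier, 1981). For nonempty $X$, draw $t=\lceil d/\log N\rceil$ independent uniform indices $i_1,\dots,i_t\in X$. Then
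$$\mathbb E\,\Big\|\mathbf c-\frac{|X|}t\sum_{j=1}^t\mathbf x_{i_j}\Big\|^2\le\frac{k^2e}t .$$
So, for a given $|X|$, the vector $\mathbf c$ lies in one of at most $N^t\le N2^d$ balls of radius $\varrho=k\sqrt{e\log N/d}$.

The unit cubes centered at the integer points of such a ball lie in a ball of radius $\varrho+\sqrt d/2$. Comparing volumes shows that there are at most $(5(\varrho/\sqrt d+1/2))^d$ integer points. Since $\varrho/\sqrt d=k\sqrt{e\log N}/d\ge1$, summing over $|X|\le N$ gives the second bound. $\square$

### 6.2 The Bound for Threshold Circuits

Fix $0<\varepsilon<1$ and let $s=\lfloor(1-\varepsilon)\,2\sqrt{2^n/\lambda}\rfloor$. Then $s^2\le2^n=O(ns^2)$ for large $n$. Replacing $e$ by $\min\{e,s\}$ changes neither the available circuits nor $\Lambda=\Lambda(s,e)$. We pad circuits to exactly $s$ gates with gates that never fire, and count the truth tables of the gates in topological order.

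Put $k=\lceil ne2^n/s\rceil$, and call a gate *heavy* if it fires on more than $k$ inputs. The total number of firings is at most $e2^n$, so at most $s/n$ gates are heavy. Specifying them and the output gate takes $O(s)$ bits.

Given the preceding truth tables, gate $j$ is a threshold function of $d=n+j-1$ variables on $2^n$ known vectors. Each vector has at most $e+n\le2e$ ones. A heavy gate has $2^{O(sn)}$ possible truth tables, so all heavy gates together contribute $O(s^2)$ bits.

For any other gate, we apply lemma 4 with $N=2^n$. Since $d\le k=O(n^2es)$, the minimum in (8) is at most
$$n^{O(1)}\,s\min\{\sqrt{se},\ e^{3/2}\}=n^{O(1)}\,s\,2^{\Lambda/2}.$$
As $d\log(s/d)\le s$, the gate contributes at most $d\Lambda/2+O(s\log n)$ bits.

Summing over the gates, the logarithm of the number of computable functions is at most
$$\frac{s^2\Lambda}4+O(s^2\log n)=(1+o(1))(1-\varepsilon)^2\,2^n .$$
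These functions form a vanishing fraction of all $2^{2^n}$ functions. This completes the proof of theorem 2. $\square$

### 6.3 Reusing the Weights Adds Little Information

Applying the preceding count to each step of a recurrent network would lose a factor of $\tau$. To avoid this, we reveal the steps of many computations in a random order and analyze that order backward. Wu and Szpankowski (2026) use a related backward analysis to bound the cost of sequential prediction in VC classes up to a constant factor. We need the exact constant, which the next lemma provides.

Its proof combines the monomial argument of Smolensky (1997) with planting, as in proofs of the spread lemma (Mossel et al., 2022). We write $\mathcal F[Y]$ for the set of restrictions to $Y$ of the members of $\mathcal F$.

**Lemma 5** *Let $X$ be finite, and let $\mathcal F\subseteq\{0,1\}^X$ be nonempty with VC dimension at most $d$. Let $Y$ contain each element of $X$ independently with probability $\eta>0$. Then*
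$$\mathbb E\log\frac{|\mathcal F|}{|\mathcal F[Y]|}\le d\log\frac2\eta .$$

**Proof:** On any $d+1$ coordinates, some pattern is missing from $\mathcal F$. The indicator polynomial of this pattern vanishes on $\mathcal F$, which expresses the product of those coordinates by monomials of lower degree. So the real functions on $\mathcal F$ have a basis of multilinear monomials of degree at most $d$. Let $\mathcal B$ be the family of their supports, so that $|\mathcal B|=|\mathcal F|$.

Let $f(Y)$ count the members of $\mathcal B$ contained in $Y$. Linear independence gives $f(Y)\le|\mathcal F[Y]|$. For every $Z\in\mathcal B$, we therefore have
$$|\mathcal F[Y]|\ge2^{-d}|\mathcal F[Y\cup Z]|\ge2^{-d}f(Y\cup Z).$$
The set $Y\cup Z$ is distributed as $Y$ conditioned on $Z\subseteq Y$. With the convention $0/0=0$, it follows that
$$\mathbb E\frac{|\mathcal F|}{|\mathcal F[Y]|}\le2^d\sum_{Z\in\mathcal B}\mathbb E\frac1{f(Y\cup Z)}\le\Big(\frac2\eta\Big)^d\,\mathbb E\sum_{Z\in\mathcal B}\frac{\mathbf 1[Z\subseteq Y]}{f(Y)}\le\Big(\frac2\eta\Big)^d .$$
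Jensen's inequality finishes the proof. $\square$

An *experiment* on $s$ units consists of $N$ runs of $T$ steps each. Step $(i,t)$ applies a prescribed update set to a state $\mathbf x_{i,t}$ and produces a state $\mathbf y_{i,t}$. The state $\mathbf x_{i,1}$ is prescribed, and $\mathbf x_{i,t+1}$ is a prescribed function of $i$, $t$, and $\mathbf y_{i,t}$. Each choice of weights and thresholds yields an *outcome* $(\mathbf y_{i,t})$. The outcome is *admissible* if all states $\mathbf x_{i,t}$ and $\mathbf y_{i,t}$ have at most $e$ ones.

**Lemma 6** *Suppose that $e\le s$, $\log e/\log\log s\to\infty$, $N=O(s^2)$, and $T=o(\log e)$. Then the number of admissible outcomes is at most $2^{(1+o(1))s^2\Lambda(s,e)/2}$, uniformly over all experiments.*

**Proof:** We describe a randomized procedure, independent of the weights, that guesses each admissible outcome with probability at least the reciprocal of this bound.

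*The order of the steps.* Let $n=\lceil\log s\rceil$. Choose an integer $a\to\infty$ with $aT=o(\log e)$, and set
$$\eta=2^{-a},\qquad U=\left\lceil\frac{aT+\log e+3\log n}{a-1}\right\rceil .$$
Then $(a+1)U\sim\log e$.

For each run $i$, generate counters backward from $t_i(U)=T+1$. With probability $\eta$, put $t_i(u-1)=t_i(u)$, and otherwise put $t_i(u-1)=\max\{t_i(u)-1,0\}$. All these choices are independent. At stage $u\in\{0,\dots,U\}$, step $(i,t)$ is *solved* if $t<t_i(u)$ and *open* if $t=t_i(u)$. Thus every step is solved at stage $U$, and a step that becomes solved at stage $u\ge1$ was open at stage $u-1$.

Let $I_0=\{i:t_i(0)\ge1\}$. The runs belong to $I_0$ independently, with a common probability
$$\rho\le2^U\eta^{U-T}\le\frac1{en^3}.\tag{9}$$
Let $I_*$ be a random set with the same distribution as $I_0$, independent of all counters.

*The procedure.* First guess the result of every step that is solved at stage 0 or belongs to a run in $I_*$. Each guess is uniform among the at most $(s+1)^e$ states with at most $e$ ones.

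For a unit $j$, let $\mathcal V_j(u)$ be the set of threshold functions consistent with the guessed value of $j$ at every step that updates $j$ and is either solved at stage $u$ or belongs to a run in $I_*$. Let $O_j(u)$ be the set of steps open at stage $u$ that update $j$. The input states of these steps are determined by the guesses for solved steps.

To pass from stage $u-1$ to stage $u$, choose for each $j$ a uniform pattern among those induced by $\mathcal V_j(u-1)$ on $O_j(u-1)$. Use it for the value of $j$ at the steps that become solved. Units that are not updated keep their values. Abort if no pattern exists.

*The probability of success.* Fix an admissible outcome, and define all these sets using its correct values. Let $Y_j(u)$ be the number of patterns induced by $\mathcal V_j(u)$ on $O_j(u)$. Let $Y'_j(u)$ be the number it induces on $O_j(u)\cap O_j(u-1)$.

The class $\mathcal V_j(u)$ consists of the members of $\mathcal V_j(u-1)$ that are correct on $O_j(u-1)\setminus O_j(u)$. So, after a correct history, the guess for $j$ at stage $u$ is correct with probability $Y'_j(u)/Y_j(u-1)$.

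Let $P$ be the probability of guessing the whole outcome, given the counters and $I_*$. Since $Y_j(U)=1$,
$$-\log P\le(|I_0|+|I_*|)\,Te\log(s+1)+\sum_j\sum_{u=1}^U\log\frac{Y_j(u)}{Y'_j(u)}+\sum_j\log Y_j(0).\tag{10}$$
We bound the expectations of the three terms. The first has expectation $O(s^2)$ by (9).

For the second term, condition on $I_*$ and on the counters at stage $u$. This fixes $\mathcal V_j(u)$ and $O_j(u)$. The open steps belong to distinct runs, so each of them was also open at stage $u-1$ independently with probability $\eta$. By lemma 5, the expectation of the second term is at most
$$s(s+1)(a+1)U\sim s^2\log e.\tag{11}$$

For the third term, we use double sampling (Vapnik & Chervonenkis, 1971). Say that a threshold function *errs* on a run, for unit $j$, if it gives the wrong value at some step of that run that updates $j$. For each $j$, the set $X$ of runs on which a function errs has at most $(NT+1)^{s+1}=2^{O(sn)}$ possibilities. For each fixed $X$,
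$$\mathbb E\Big[\mathbf 1[X\cap I_*=\emptyset]\;2^{|X\cap I_0|}\Big]=(1-\rho)^{|X|}(1+\rho)^{|X|}\le1 .$$
By Markov's inequality, a union bound, and (9), both of the following hold with probability $1-O(1/n)$:

- for every $j$, each function in $\mathcal V_j(0)$ errs on $O(sn)$ runs of $I_0$;
- $|I_0|\le s^2/e$.

On this event, at most $s^2/e$ steps are open at stage 0, and their correct results contain at most $s^2$ ones. Hence all but $s/n$ units are active in at most $sn$ of these results. For each such unit $j$, every pattern counted by $Y_j(0)$ has $O(sn)$ ones. Lemma 4, with $d=s$, at most $\lceil s^2/e\rceil$ vectors, and $k=\Theta(sn)$, gives
$$\log Y_j(0)\le\frac s2\log\min\{s/e,\ e\}+O(s\log n).$$
For the exceptional units, and outside the event, we use the general bound $\log Y_j(0)=O(sn)$. This adds $O(s^2)$ in expectation. The expectation of the third term is therefore at most
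$$\frac{s^2}2\log\min\{s/e,\ e\}+O(s^2\log n).\tag{12}$$

For $e\le s$, we have $2\log e+\log\min\{s/e,e\}=\Lambda(s,e)$. Also $\log n=o(\log e)$. Thus (10)–(12) give
$$\mathbb E[-\log P]\le(1+o(1))\,s^2\Lambda(s,e)/2 .$$
By Jensen's inequality, the procedure produces our outcome with probability $\mathbb EP\ge2^{\mathbb E\log P}$. These probabilities sum to at most 1 over all admissible outcomes, which proves the lemma. $\square$

### 6.4 The Bound for Neural Automata

Fix $0<\varepsilon<1$ and let $s=\lfloor(1-\varepsilon)\sqrt{2m\log m/\lambda}\rfloor$, so that $m=O(s^2)$. Replace $e$ by $\min\{e,s\}$. This preserves $\Lambda(s,e)$ and changes $\log e$ by at most a constant factor. Choose an integer $\sigma\to\infty$ with $\sigma\tau=o(\log e)$.

Consider the $m^m$ automata with states $0,\dots,m-1$ in which $\delta(q,0)=q+1\bmod m$, the values $\delta(q,1)$ are arbitrary, and 0 is the initial and only final state. Any two states are distinguished by a word of zeros. Equal codes would have equal successor codes and equal output bits, so the code $c$ of any register simulation is injective.

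Suppose that each of these automata has a register simulation with size at most $s$, energy at most $e$, overhead at most $\tau$, and at most $C_0\log m$ register units. Pad it with passive units and empty steps to size $s$ and overhead $\tau$. Its *frame* consists of the input unit, the register, the update sets, and the codes $c(q)$ of the states divisible by $\sigma$. The logarithm of the number of frames is at most
$$O(s\tau)+\lceil m/\sigma\rceil\,C_0\log m=o(m\log m).$$

A frame defines an experiment with $m$ runs of $\sigma\tau$ steps. Run $q$ starts from the code of state $\sigma\lfloor q/\sigma\rfloor$ and reads the word $0^{q\bmod\sigma}1$, padded with zeros to length $\sigma$. Before each symbol, we set the input unit and make all other units outside the register passive.

The outcome of the simulation is admissible. Together with the frame, it reveals $c(q)$ and $c(\delta(q,1))$ for every $q$, and so it determines the automaton. Lemma 6 now gives
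$$m\log m\le o(m\log m)+(1+o(1))\frac{s^2\Lambda(s,e)}2=\big((1-\varepsilon)^2+o(1)\big)\,m\log m,$$
which is false for large $m$. This completes the proof of theorem 1. $\square$

We record the consequences for the most natural choices of the energy.

**Corollary 1** *Let $\tau\ge\tau_0$ be a constant.*

1. *For fixed $0<\gamma\le1$, we have $S(m,m^{\gamma/2},\tau)\sim2\sqrt{m/\min\{3\gamma,1+\gamma\}}$.*
2. *$S(m,e,\tau)=O(\sqrt m)$ iff $\log e=\Omega(\log m)$.*
3. *$L(n,e)\sim2\sqrt{2^n/n}$ iff $\log e\ge(1/2-o(1))\,n$.*

**Proof:** Substitute into (1) and (2). Energies outside the ranges of the theorems are handled by monotonicity. In part 2, raise $e$ to at least $2^{\sqrt{\log m}}$ and cap it at $m$. In part 3, raise it to at least $2^{\sqrt n}$. $\square$

For constant overhead, Šíma (2014) left a gap between energy $s^{\Omega(1)}$ and $O(s)$. Corollary 1 resolves it for register simulations with $O(\log m)$-bit codes and constant overhead at least $\tau_0$. Every positive exponent is attainable at size $O(\sqrt m)$, subpolynomial energy is not, and part 1 gives the exact price of each exponent.

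## 7 Conclusions

We have determined the asymptotic worst-case size of threshold circuits for every energy bound superpolynomial in the number of variables. We have done the same for register simulations of automata with $O(\log m)$-bit codes, superpolylogarithmic energy $e\le m$, and overhead from $\tau_0$ to $o(\log e)$. Above energy $\sqrt s$, the capacity of a connection is limited by how rarely neurons may fire. Below $\sqrt s$, the sparsity of their inputs imposes a stronger limit.

Three questions remain. First, our estimates lose $O(\log\log s)$ bits per connection, so they do not give the constant at polylogarithmic energy. Second, the lower bound for automata does not cover acceptors that carry much more than a state code from one input bit to the next, and these might achieve a smaller constant. Third, our circuits have depth $n+O(1)$, and it would be interesting to find the exact tradeoff at each fixed depth.
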